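\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title{Training Narrow Deep Linear Networks in Polylogarithmically Many Steps via Layerwise Compression and One Spare Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Orthogonal and near-identity initializations are standard tools for training very deep networks. However, even for deep linear networks (DLNs), it has been unclear how much width they need. Scalar networks can require a number of gradient steps exponential in the depth $L$, while the known guarantee for orthogonal initialization requires a width that grows with the condition number and with the product of the data's stable rank and the output dimension. We determine the threshold for slightly perturbed orthogonal initializations. Fix a full-rank regression problem with $d$ inputs and $K$ outputs, and a width $m\ge\max\{d,K\}$, so that the layers can be orthogonal. We prove that, unless $m=d=K$, plain gradient descent reaches accuracy $\varepsilon$ in $\mathrm{polylog}(L)\log(2/\varepsilon)$ iterations with high probability. The orthogonal matrices may be arbitrary, and the only randomness is a polynomially small Gaussian perturbation of the initial weights. The statement fails for $m=d=K$, so one spare neuron is exactly what a square problem needs. Our proof turns the geometric law of layerwise feature compression into an optimization tool. Near a saddle, the directions that carry the residual are compressed, but the other directions survive and provide a way out.
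\end{abstract}

\section{Introduction}\label{sec:intro}

Whether a very deep network can be trained depends strongly on its initialization. Two successful choices are orthogonal weights \cite{saxe} and weights close to the identity, as in residual networks \cite{hardt}. Both preserve signals across layers at the start of training. However, signals need not be preserved afterwards, and gradient descent (GD) may enter regions where the gradient is extremely small. Deep linear networks (DLNs) are the basic model for this question. Even for them, the width at which these initializations become reliable has not been determined.

\paragraph{Negative results for narrow networks.} Bartlett, Helmbold, and Long \cite{bhl} showed that GD from the identity never fits a symmetric target with a negative eigenvalue. Shamir \cite{shamir} asked whether a small random perturbation restores polynomial-time convergence. For scalar layers he proved that it does not: $\exp(\Omega(L))$ iterations can be necessary at depth $L$. His experiments with $25\times25$ layers and the target $-I$ suggest the same behavior for small perturbations. He identified finite-time convergence from random initialization as an open problem. He also noted that a positive result could come from exploiting widths larger than one, and that it was unclear how to do so.

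\paragraph{Positive results for wide networks.} Later work exploited \emph{large} width \cite{duhu,hxp,zou}. For orthogonal initialization, which is defined for hidden width $m\ge\max\{d,K\}$, Hu, Xiao, and Pennington \cite{hxp} proved convergence at a depth-independent rate, with probability $1-\delta$, when
\begin{align}\label{eq:hxp}
m\ \ge\ C\,\tilde r\kappa^2\left(K(1+\|\Phi\|^2)+\log(r/\delta)\right).
\end{align}
Here $d$ and $K$ are the input and output dimensions, $\Phi$ is the optimal linear map, $r$ and $\tilde r$ are the rank and stable rank of the data, and $\kappa$ is the condition number of its covariance. Under \eqref{eq:hxp}, products of layers remain nearly isometric and GD never meets a saddle. The widths between $\max\{d,K\}$ and \eqref{eq:hxp} have remained open.

\paragraph{Why should a spare neuron help? Compression is shared by all layers.} Our starting point is the study of feature compression by Wang et al.~\cite{wang}. In their analysis, balancedness aligns the singular vectors of consecutive layers, so each direction is amplified or compressed geometrically across depth. Directions that training does not use keep their initial scale. They used this structure to describe a network that is assumed to have converged. We use it to prove convergence. Even when the whole network is badly conditioned, the geometric law keeps long blocks of layers well conditioned. These blocks can then reroute the signal through an unused direction at little cost.

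\subsection{Our Contributions}

We study GD for a fixed regression problem as the depth grows, which is the regime of \cite{shamir}. Our finding is the following.
\begin{tcolorbox}\centering
\emph{From any slightly perturbed orthogonal initialization, GD needs only \textbf{polylogarithmically many iterations in the depth}, unless the width equals both the input and the output dimension.}
\end{tcolorbox}
We prove this in Theorem~\ref{thm:main} under two assumptions.
\begin{itemize}
\item \emph{Assumption on the training data.} The input covariance and the optimal linear map have full rank (Assumption~\ref{as:data}). The data need not be whitened, and the target may have any norm and repeated singular values.
\item \emph{Assumption on the initial weights.} Each layer is an arbitrary orthogonal matrix plus Gaussian noise of size $L^{-\beta}$, for any fixed $\beta>1/2$ (Assumption~\ref{as:init}). No noise is added during training.
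\end{itemize}
Proposition~\ref{prop:sharp} shows that neither the width condition nor the perturbation can be dropped.

\paragraph{Significance of our results.} For these initializations, the required width falls from \eqref{eq:hxp} to $\max\{d,K\}$ if $d\ne K$, and to $d+1$ if $d=K$. This answers Shamir's question about small perturbations affirmatively for every non-square architecture with $m\ge\max\{d,K\}$. The loss is nonconvex, and the trajectory may pass near saddles whose negative curvature vanishes as $L\to\infty$. We are not aware of an earlier guarantee, even one polynomial in $L$, for general targets at these widths and initializations.

\paragraph{Differences and connections to the existing literature.} Two works are closest to ours.
\begin{itemize}
\item First, we take from \cite{wang} the geometric law and the separation of each layer into leading and remaining singular directions. These build on balancedness \cite{ach,acgh} and on the invariant subspaces of \cite{yaras}. Those subspaces need whitened data and width above $2K$. With one spare neuron no direction need be invariant, so we prove that a direction \emph{survives} (Lemma~\ref{lem:survive}).
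\item Second, we improve the width in \cite{hxp}, but do not subsume that result. It needs no perturbation, allows a larger step size, and has explicit polynomial dependence on the data. Our constants and our depth threshold depend on the data in an unspecified way, and the exponent of $\log L$ grows rapidly with $\min\{d,K\}$.
\end{itemize}

\subsection{Notation and Paper Organization}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. We set $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$. The letters $c,C$ denote positive constants independent of $L$, of the step size, and of the orthogonal matrices in the initialization.

\paragraph{Organization.} Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:main} states the results, and Section~\ref{sec:prior} discusses related work. We conclude in Section~\ref{sec:conc}. All proofs are in Appendix~\ref{app:proof}, and Appendix~\ref{app:aux} lists the standard matrix facts that they use.

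\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Given $X\in\R^{d\times N}$ and $Y\in\R^{K\times N}$, we train the weights $W_1\in\R^{m\times d}$, $W_2,\dots,W_{L-1}\in\R^{m\times m}$, and $W_L\in\R^{K\times m}$, collectively denoted by $\Theta$, by
\begin{align}\label{eq:gd}
\Theta(t+1)=\Theta(t)-\eta\nabla\ell(\Theta(t)),\qquad \ell(\Theta)=\tfrac12\|W_{L:1}X-Y\|_F^2.
\end{align}
Let $\Phi=YX^\top(XX^\top)^{-1}$ be the least-squares solution and $\ell^\star$ its loss. The natural scale of the step size is $1/L$, so we measure training time by $\tau=\eta Lt$.

\subsection{The Geometric Law and Spare Directions}

Append $m-d$ columns to $W_1$ and $m-K$ rows to $W_L$. The new entries do not affect the loss, so GD is unchanged. All layers are now square, and an orthogonal initialization can be completed to an exactly balanced one. If $M$ is the padded product, exact balancedness gives the geometric law
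\begin{align}\label{eq:law}
W_{l:1}^\top W_{l:1}=(M^\top M)^{l/L},\qquad l=1,\dots,L.
\end{align}
Thus $\sigma_i(M)^{1/L}$ is the gain per layer of the $i$-th direction. The loss sees only a $K\times d$ block of $M$, whose rank is at most $\min\{d,K\}$. We regard the other $m-\min\{d,K\}$ directions as \emph{spare}.

\section{Main Results}\label{sec:main}

\subsection{Main Theorem}

\begin{assum}\label{as:data}
The matrix $XX^\top$ is invertible and $\rank\Phi=\min\{d,K\}$.
\end{assum}

\paragraph{Discussion on Assumption~\ref{as:data}.} The rank condition holds for generic labels. Invertibility is only a normalization. If $X$ has rank $r<d$ and $U\in\R^{d\times r}$ is an orthonormal basis of its range, replacing $(X,W_1)$ by $(U^\top X,W_1U)$ preserves the losses along GD and the form of the initialization below. The results then apply with $r$ in place of $d$.

\begin{assum}\label{as:init}
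We have $m\ge\max\{d,K\}$ and $W_l(0)=O_l+\xi\,\Xi_l$, where\\
(i) the $O_l$ are fixed matrices with $O_l^\top O_l=I$ for $l<L$ and $O_LO_L^\top=I$;\\
(ii) the entries of $\Xi_1,\dots,\Xi_L$ are independent standard Gaussians;\\
(iii) $\xi=\xi_0L^{-\beta}$ for constants $\xi_0>0$ and $\beta>1/2$.
\end{assum}

\begin{theorem}\label{thm:main}
There is a universal constant $q$ with the following property. Suppose that Assumptions~\ref{as:data} and~\ref{as:init} hold and that
\begin{align}\label{eq:width}
m>\min\{d,K\}.
\end{align}
Let $T=(\log L)^p$ with $p=100^{2^{\min\{d,K\}}}$. There exist $c,C,L_0>0$, depending only on $(X,Y,m,\xi_0,\beta)$, such that for every $L\ge L_0$ and $0<\eta\le T^{-q}/L$, the following hold with probability at least $1-L^{-c}$.\\
(i) \emph{Global convergence:} for all $\varepsilon\in(0,1)$,
\begin{align}\label{eq:rate}
\ell(\Theta(t))-\ell^\star\le\varepsilon\quad\text{whenever}\quad t\ge\frac{T+C\log\log L\cdot\log(1/\varepsilon)}{\eta L}.
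\end{align}
(ii) \emph{Small change per layer:} $\|W_l(t)-W_l(0)\|_F\le T/L$ for all $l$ and $t$.
\end{theorem}

With the largest allowed step size, \eqref{eq:rate} gives $\mathrm{polylog}(L)\log(2/\varepsilon)$ iterations. We have not optimized the exponents.

\paragraph{Near-identity and orthogonal initialization.} Taking each $O_l$ to be a possibly rectangular identity gives near-identity initialization. The problem $X=I_{25}$, $Y=-I_{25}$ with noise variance $(25L)^{-2}$ in \cite{shamir} satisfies both assumptions with $\beta=1$. Hence its training time is polylogarithmic in $L$ at width $26$. By conditioning, the $O_l$ may also be Haar distributed. The scaling of \cite{hxp} reduces to ours after rescaling $X$ and $\eta$ by constants.

\paragraph{Finding near-identity factorizations.} Hardt and Ma \cite{hardt} showed that a square matrix with positive determinant is a product of $L$ factors within $O(1/L)$ of the identity. For $\beta\ge1$, Theorem~\ref{thm:main} shows that GD finds factors within $\mathrm{polylog}(L)/L$ of the identity, for either sign of the determinant, once a spare neuron is available.

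\paragraph{Outline of the proof.} We first show that \eqref{eq:law} holds approximately along GD. Now suppose that the loss stalls at a saddle whose residual has rank $k$. Then $k$ singular values of $M$ are driven to zero. A \L ojasiewicz-type inequality with the sharp constant $\sqrt k$ shows that the remaining decrease of the loss cannot pay for compressing $k+1$ of them. By \eqref{eq:width}, one surviving direction is unused by the predictor, and it yields negative curvature. We also prove a spectral gap in the Hessian, which keeps this direction unstable while the iterates drift. Two stalling trajectories that differ along it must therefore start extremely close together, which makes stalling improbable.

\subsection{Discussions on the Width and Assumption~\ref{as:init}}

The condition $\beta>1/2$ keeps the initial product asymptotically orthogonal. The next statement records that the other conditions are needed. Its two mechanisms, the sign of the determinant \cite{hardt,shamir,razin} and symmetry \cite{bhl}, are known.

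\begin{proposition}\label{prop:sharp}
(i) Suppose that Assumptions~\ref{as:data} and~\ref{as:init} hold, $m=d=K$, and $\det(O_{L:1})\det\Phi<0$. Fix any $p\ge1$, and let $T=(\log L)^p$ and $\eta\le T^{-q}/L$. For large $L$, with probability at least $1-L^{-c}$, we have $\ell(\Theta(t))-\ell^\star\ge\frac12\sigma_d(\Phi X)^2$ for all $t\le T/(\eta L)$.\\
(ii) Suppose that $\xi=0$, the $O_l$ are identities, $X=I_d$, and $Y=-I_d$. Then $\ell(\Theta(t))-\ell^\star\ge d/2$ for every $m\ge d$, $L\ge2$, $\eta<1/2$, and $t$.
\end{proposition}

For Haar-distributed $O_l$, the sign condition in (i) holds with probability $1/2$. Thus \eqref{eq:width} is necessary for every data set satisfying Assumption~\ref{as:data}.

\section{Relationship to Prior Arts}\label{sec:prior}

\paragraph{Convergence rates for DLNs.} Gaussian initialization admits fast rates at widths linear in $L$ \cite{duhu}, and nearly linear width is necessary \cite{hxp}. Zou, Long, and Gu \cite{zou} treated residual networks with fixed Gaussian end layers at width of order $Kr\kappa^2$. Narrow networks can be trained from specially designed starting points, such as a zero last layer \cite{wu} or suitably placed and rescaled end layers \cite{zou}. Other results require a positive definite target or a small initial loss \cite{bhl,acgh,marion}. Rates can also be derived from layer imbalances \cite{min,mamun}, but those bounds vanish at orthogonal initialization. All these analyses keep the trajectory away from saddles, whereas ours follows it past them.

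\paragraph{Landscape and escape from saddles.} The critical points of linear networks were described in \cite{baldi,achour}. At fixed depth, almost every trajectory converges to a minimizer among matrices of some rank \cite{bah,nguegnang}, with no bound on the time. Our equations for the product and its singular values are approximate versions of those in \cite{ach,achl}, in the infinite-depth form of \cite{cmv}. Randomly initialized GD avoids strict saddles \cite{lee}, but the time to pass them can grow exponentially in their number \cite{du17}. We borrow the comparison of two trajectories from \cite{jin}. That work injects fresh noise at each saddle and keeps the Hessian fixed. Here the initial noise must suffice, and the Hessian changes during the escape.

\section{Conclusion}\label{sec:conc}

We determined the width at which perturbed orthogonal initialization trains a DLN in polylogarithmically many iterations. The proof shows that geometric compression across layers governs the escape from saddles as well as the features of a trained network. Several questions remain: whether the exponent can be made independent of the dimension, whether the perturbation can be omitted for Haar-distributed layers, and what happens for rank-deficient targets.

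\appendix

\section{Proofs of Main Results in Section~\ref{sec:main}}\label{app:proof}

Section~\ref{ss:weights} establishes properties of the weights. Section~\ref{ss:survive} analyzes compression near a saddle, and Section~\ref{ss:escape} bounds the probability of staying there. Sections~\ref{ss:thm} and~\ref{ss:prop} finish the proofs.

\paragraph{Reductions.} The excess loss of a predictor $W\in\R^{K\times d}$ is $\psi(W)=\frac12\|S_1(W-\Phi)S_2\|_F^2$, where $S_1=I$ and $S_2=(XX^\top)^{1/2}$. We use only that $S_1,S_2$ are symmetric and invertible. Transposing the network if necessary, we may assume $K\le d$.

Complete $O_1,O_L$ to orthogonal matrices, and complete $\Xi_1,\Xi_L$ with independent Gaussians. From now on all layers are $m\times m$. With $A=[I_d\ 0]^\top$ and $B=[I_K\ 0]$, put
\[
M=W_{L:1},\quad W=BMA,\quad E=\nabla\psi(W),\quad G=B^\top EA^\top,\quad \Gamma_l=W_{L:l+1}^\top GW_{l-1:1}^\top.
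\]
Thus $\Gamma_l$ is the gradient with respect to $W_l$. Write $M=\sum_i\sigma_iu_iv_i^\top$ for a singular value decomposition (SVD), and $G_{ij}=u_i^\top Gv_j$.

Let $z=\sqrt L\,(W_1,\dots,W_L)\in\R^n$ with $n=Lm^2$, let $F(z)=\psi(W)$, and let $h=\eta L\le T^{-q}$. Then
\[
z_{t+1}=z_t-h\nabla F(z_t),\qquad g^2:=\|\nabla F\|^2=\frac1L\sum_l\|\Gamma_l\|_F^2.
\]
Let $z(\tau)$ be the linear interpolation with $z(th)=z_t$. A dot denotes $d/d\tau$.

\paragraph{Asymptotic notation.} Throughout, $L$ is large. Put $\Lambda=\log T$, and write $\tO(x)$ for a quantity bounded by $C\Lambda^Cx$. Every power of $\Lambda$ is $(\log L)^{o(1)}$. We write $T^{O(1)}$ for a power whose exponent is universal and independent of $q$, and $O(\omega)$ for a quantity bounded by $T^{O(1)}T^{-q}$. Finitely many such exponents occur, and we fix $q$ so that every $O(\omega)$ term is at most $T^{-10}$. Note that $h$ and $1/L$ are $O(\omega)$.

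\paragraph{Good initializations.} Let $Z_l=W_{l:1}(0)$. Call $z_0$ \emph{good} if $\|\Xi_l\|_F\le\log L$ and $\|Z_l-O_{l:1}\|_F\le T^{-q}$ for all $l$. The sequence $O_{l:1}^\top Z_l-I$ is a martingale with second moment $m((1+m\xi^2)^l-1)\le CL\xi^2$. By Doob's inequality and Gaussian tails,
\begin{align}\label{eq:good}
\mathbb P(z_0\text{ is not good})\le CL^{1-2\beta}T^{2q}+L^{-2}.
\end{align}
All trajectories below have good initializations.

\subsection{Properties of Weight Matrices}\label{ss:weights}

We begin with a quantitative form of the description of critical points in \cite{baldi}. Let $r(W)=\|W^\top E\|_F+\|EW^\top\|_F$ and $\mathcal S=\{W:r(W)=0\}$.

\begin{lemma}\label{lem:crit}
The set $\mathcal S$ is a finite union of disjoint compact \emph{pieces}, on each of which $\psi$ and $\rank E$ are constant. The values of $\psi$ on $\mathcal S$ are $0=\psi_0<\dots<\psi_J$ with $J<2^K$, and the nonzero singular values of $E$ on $\mathcal S$ are at least $c$. On any bounded set, $\dist(W,\mathcal S)\le Cr(W)$.
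\end{lemma}
\begin{proof}
The substitution $W\mapsto S_1WS_2$, $\Phi\mapsto S_1\Phi S_2$ changes $W^\top E$ and $EW^\top$ by fixed similarities. So we may assume $S_1=I$, $S_2=I$, and $E=W-\Phi$.

Let $\phi=\sigma_K(\Phi)>0$, and let $w_i,a_i$ be the singular values and left singular vectors of $W$. Then $r\ge w_i\|a_i^\top E\|\ge w_i(\phi-w_i)$. Let $\Pi$ project onto the span of the $a_i$ with $w_i\ge\phi/2$. It follows that $\Pi E=O(r)$ and $(I-\Pi)W=O(r)$, so $W=\Pi\Phi+O(r)$. Substituting this into $EW^\top=O(r)$ gives $(I-\Pi)\Phi\Phi^\top\Pi=O(r)$.

Hence $\Pi$ commutes with $\Phi\Phi^\top$ up to $O(r)$, and its blocks between distinct eigenspaces of $\Phi\Phi^\top$ are $O(r)$. Deleting these blocks and rounding the eigenvalues gives an orthogonal projector $\Pi_0$ that commutes with $\Phi\Phi^\top$ and satisfies $W=\Pi_0\Phi+O(r)$.

Every such $\Pi_0\Phi$ has $r=0$, so these matrices form $\mathcal S$. Define the pieces by fixing the rank of $\Pi_0$ in each eigenspace. On $\mathcal S$ we have $E=-(I-\Pi_0)\Phi$, whose nonzero singular values are at least $\phi$, and $2\psi$ is a subset sum of the eigenvalues of $\Phi\Phi^\top$.
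\end{proof}

Next we prove the geometric law along GD. The initial noise may be too large to sum layer by layer, so we absorb it into the coordinates $V_l=Z_l^{-1}W_lZ_{l-1}$, which start at the identity.

\begin{lemma}\label{lem:law}
For $\tau\in[0,T]$ and all $i,l$, we have $F\le C$ and
\begin{gather}
W_{l:1}^\top W_{l:1}=(M^\top M)^{l/L}+O(\omega),\qquad \sigma_i(V_l)=\sigma_i^{1/L}\left(1+O(\omega)/L\right),\label{eq:applaw}\\
\sigma_1\le C\Lambda,\qquad \sigma_m\ge c/(1+\tau),\qquad g^2\ge\sum_{i,j}\sigma_i\sigma_jG_{ij}^2-O(\omega).\label{eq:bounds}
\end{gather}
For all but finitely many $\tau$, with a suitable choice of SVD,
\begin{align}\label{eq:ode}
\dot\sigma_i=-\sigma_i^2G_{ii}+O(\omega),\qquad \dot F=-g^2+O(\omega).
\end{align}
\end{lemma}
\begin{proof}
Let $[0,\tau_*]\subseteq[0,T]$ be the maximal interval on which $F\le F(z_0)+1$ and $\|W_{l:1}^{\pm1}\|\le T^2$ for all $l$. We prove the claims there and then show that $\tau_*=T$.

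On this interval, $\|W\|,\|G\|\le C$, and all products of consecutive layers have norm at most $T^{O(1)}$. Each layer has speed at most $T^{O(1)}/L$, so $\Gamma_l$ changes by $O(\omega)$ within one step. Hence $\dot W_l=-(\Gamma_l+O(\omega))/L$. This gives the formula for $\dot F$, and also $\|V_l-I\|\le T^{O(1)}/L$.

\emph{Step 1: the geometric law.} Put $\tilde\Gamma_l=Z_l^\top\Gamma_lZ_{l-1}^{-\top}$. Since $Z_l^{-1}=Z_l^\top+O(\omega)$, we have $\dot V_l=-\tilde\Gamma_l/L+\mathcal E_l$ with $\mathcal E_l=O(\omega)/L$. The identity $W_{l+1}^\top\Gamma_{l+1}=\Gamma_lW_l^\top$ gives $V_{l+1}^\top\tilde\Gamma_{l+1}=\tilde\Gamma_lV_l^\top$. Integrating in time,
\begin{align}\label{eq:bal}
V_{l+1}^\top V_{l+1}-D_{l+1}=V_lV_l^\top-D_l',
\end{align}
where $D_l=\int_0^\tau(V_l^\top\mathcal E_l+\mathcal E_l^\top V_l)$ and $D_l'=\int_0^\tau(\mathcal E_lV_l^\top+V_l\mathcal E_l^\top)$. Both $D_l$ and $V_l^{-1}D_l'V_l$ are $O(\omega)/L$, and both equal $\int_0^\tau(\mathcal E_l+\mathcal E_l^\top)+O(\omega)/L^2$.

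Define
\[
P_l=V_{l:1}^\top V_{l:1},\quad R_l=P_{l-1}^{-1}P_l=V_{l-1:1}^{-1}V_l^\top V_lV_{l-1:1},\quad \hat R_l=R_l-V_{l-1:1}^{-1}D_lV_{l-1:1}.
\]
By \eqref{eq:bal},
\[
\hat R_{l+1}-\hat R_l=V_{l-1:1}^{-1}\left(D_l-V_l^{-1}D_l'V_l\right)V_{l-1:1}=O(\omega)/L^2.
\]
Therefore $R_l=R_1+O(\omega)/L$, where $R_1=P_1$ is symmetric and positive definite. Now use
\[
P_l-R_1^l=\sum_{j\le l}P_{j-1}(R_j-R_1)R_1^{l-j}.
\]
This first gives $\max_{l\le L}\|R_1^l\|\le2\max_{l\le L}\|P_l\|$, where the maxima include $l=0$, and then $P_l=R_1^l+O(\omega)$.

Also $W_{l:1}^\top W_{l:1}=P_l+O(\omega)$. In particular, $R_1^L=M^\top M+O(\omega)\succeq\frac12T^{-4}I$. The function $x^{l/L}$ is $2T^4$-Lipschitz on $[\frac12T^{-4},\infty)$, so (B2) gives the first part of \eqref{eq:applaw}. The eigenvalues of $R_l$ are the $\sigma_i(V_l)^2$, so (B1) gives the second.

\emph{Step 2: the dynamics of $M$.} We have
\[
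W_{L:l+1}W_{L:l+1}^\top=M(W_{l:1}^\top W_{l:1})^{-1}M^\top=(MM^\top)^{1-l/L}+O(\omega).
\]
Insert this and \eqref{eq:applaw} into $\dot M=\sum_lW_{L:l+1}\dot W_lW_{l-1:1}$ and into $g^2$. Replacing Riemann sums by integrals,
\begin{align}\label{eq:kernel}
u_i^\top\dot Mv_j=-\kappa_{ij}G_{ij}+O(\omega),\qquad g^2=\sum_{i,j}\kappa_{ij}G_{ij}^2+O(\omega),
\end{align}
where $\kappa_{ij}=\int_0^1\sigma_i^{2(1-\theta)}\sigma_j^{2\theta}\,d\theta\ge\sigma_i\sigma_j$ is the logarithmic mean of $\sigma_i^2$ and $\sigma_j^2$. With (B3), this proves \eqref{eq:ode} and the bound on $g$. It also gives $\frac{d}{d\tau}\sigma_m^{-1}\le C$, and hence the bound on $\sigma_m$.

\emph{Step 3: the leading singular values.} By \eqref{eq:kernel} and (B2),
\[
\tfrac{d}{d\tau}\log(MM^\top)=-(GM^\top+MG^\top)+O(\omega).
\]
For a unit vector $x\in\ker B$ we have $x^\top G=0$, so $x^\top\log(MM^\top)x\le1$ throughout. Moreover, $\log(MM^\top)\succeq-\mu I$ with $\mu=C\Lambda$.

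Let $u$ be a unit vector in the span of the $u_i$ with $\sigma_i\ge e$. We claim that $\|Bu\|^2\ge1/(2+\mu)$. This is clear if $u\perp\ker B$. Otherwise, let $x$ be the normalized projection of $u$ onto $\ker B$. Then $\langle x,u\rangle^2=1-\|Bu\|^2$, so
\[
1\ge x^\top\log(MM^\top)x\ge2-(2+\mu)\|Bu\|^2,
\]
which proves the claim. The same argument applies to $A^\top$ and the $v_i$. Splitting the SVD of $M$ at the value $e$ yields $\|W\|\ge\sigma_1/(2+\mu)-e$. Hence $\sigma_1\le C\Lambda$.

Finally, these bounds give $\|W_{l:1}^{\pm1}\|\le CT$ and $F\le F(z_0)+\frac12$ on $[0,\tau_*]$. By continuity, $\tau_*=T$.
\end{proof}

We also need estimates at nearby points, which need not be balanced. Put $L_1=\lceil L/\Lambda\rceil$.

\begin{lemma}\label{lem:tube}
Let $\tau\le T$. The following hold at every point $z'$ within distance $1$ of $z(\tau)$, with all quantities evaluated at $z'$ unless indicated.\\
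(i) Products of consecutive layers have norm at most $C\Lambda$. Products of at most $L_1$ consecutive layers, and their inverses, have norm at most $C$. The first three derivatives of $M$ and $F$ with respect to $z$ are bounded by $\rho:=C\Lambda^5$.\\
(ii) For every $j$, $\prod_{i\le j}\sigma_i(M(z'))\le C\prod_{i\le j}\sigma_i(M(z(\tau)))$.\\
(iii) $r(W)\le\|M^\top G\|_F+\|GM^\top\|_F\le C\sqrt\Lambda\,g$.\\
(iv) Suppose that $F\le C$. Let $W_\circ$ be a point of $\mathcal S$ nearest to $W$, and put $E_\circ=\nabla\psi(W_\circ)$, $G_\circ=B^\top E_\circ A^\top$, and $k=\rank E_\circ$. Then $|F-\psi(W_\circ)|\le C\sqrt\Lambda\,g$, and
\begin{gather}
\|G-G_\circ\|+\|M^\top G_\circ\|+\|G_\circ M^\top\|=\tO(g),\qquad \sigma_{m-k+1}=\tO(g)\ \text{ if }k\ge1,\label{eq:near}\\
F-\psi(W_\circ)=\sum_i\sigma_iu_i^\top G_\circ v_i+\tO(g^2),\qquad |u_i^\top G_\circ v_i|\le\min\{C,\tO(g^2/\sigma_i^2)\}.\label{eq:split}
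\end{gather}
\end{lemma}
\begin{proof}
Moving to $z'$ changes $V_l$ by a matrix $\Delta_l$, where $\|\Delta_l\|\le2/\sqrt L$ and $\sum_l\|\Delta_l\|\le2$. By \eqref{eq:applaw},
\[
\sigma_i(V_l+\Delta_l)=\sigma_i(M(z(\tau)))^{1/L}\exp\left(O(1/L+\|\Delta_l\|)\right).
\]
Multiply these estimates, using $W_{j:i}=Z_jV_{j:i}Z_{i-1}^{-1}$, \eqref{eq:bounds}, $(CT)^{L_1/L}\le C$, and (B4). This proves (ii) and the bounds on products in (i). A unit direction in $z$ changes the layers by matrices whose norms sum to at most $1$. So the $j$-th derivative of $M$ is at most $(C\Lambda)^{j+1}$, and (i) follows because $\psi$ is quadratic.

For (iii), note that $W^\top E=A^\top M^\top GA$ and $EW^\top=BGM^\top B^\top$, and that
\[
M^\top G=W_{l:1}^\top\Gamma_lW_{l-1:1}^{-\top},\qquad GM^\top=W_{L:l+1}^{-\top}\Gamma_lW_{L:l}^\top.
\]
Take squared norms and average over the first and last $L_1$ layers, respectively.

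For (iv), Lemma~\ref{lem:crit} gives $\|W-W_\circ\|\le C\sqrt\Lambda\,g$. This yields the bound on $F$ and, with (i) and (iii), the first part of \eqref{eq:near}. The second part follows because $M^\top$ has norm $\tO(g)$ on the $k$-dimensional range of $G_\circ$. Since $\langle E_\circ,W_\circ\rangle=0$, Taylor expansion gives $F-\psi(W_\circ)=\langle G_\circ,M\rangle+\tO(g^2)$. Finally, $G_\circ=G_\circ G_\circ^\dagger G_\circ$, where the pseudoinverse satisfies $\|G_\circ^\dagger\|\le C$. Thus $|u_i^\top G_\circ v_i|\le C\|u_i^\top G_\circ\|\|G_\circ v_i\|$, and each factor is $\tO(g/\sigma_i)$ by \eqref{eq:near}.
\end{proof}

\subsection{Analysis of Compression Near a Saddle}\label{ss:survive}

In Sections~\ref{ss:survive}--\ref{ss:thm} we assume \eqref{eq:width}, that is, $m\ge K+1$. Let $\mathcal C=\{\psi_0,\dots,\psi_J\}$. By \eqref{eq:ode} and Lemma~\ref{lem:tube}(iv), there is a constant $C_1\ge1$ such that, on $[0,T]$,
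\begin{align}\label{eq:descent}
\dot F\le-\frac{\dist(F,\mathcal C)^2}{C_1\Lambda}\quad\text{whenever }\dist(F,\mathcal C)\ge\frac1T.
\end{align}
So progress can only be slow near a critical value.

\begin{definition}\label{def:stall}
Let $1\le j\le J$, $\log L\le\tau_0\le T^{1/100}$, and $\tau_1=\tau_0^{45}$. A trajectory with good initialization \emph{stalls at $(j,\tau_0)$} if $f(\tau):=F(z(\tau))-\psi_j$ satisfies
\[
-\tau_1^{-2}\le f(\tau)\le2C_1\Lambda/\tau\qquad\text{for all }\tau\in[\tau_0,\tau_1].
\]
\end{definition}

\begin{lemma}\label{lem:stall}
On a stalling trajectory, for $\tau\in[\tau_0,\tau_1/2]$,
\[
\frac c\tau\le g(\tau)=\tO(\tau^{-1/2}),\qquad f(\tau)\ge\frac c\tau,\qquad \int_\tau^{\tau_1}g^2=\tO(1/\tau),\qquad \int_{\tau_0}^{\tau_1}g=\tO(1).
\]
On this interval, $W$ stays within $o(1)$ of a single piece of $\mathcal S$. That piece has value $\psi_j$ and residual rank $k$ with $1\le k\le K$.
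\end{lemma}
\begin{proof}
Integrating $\dot F$ gives the bound on $\int g^2$. Cauchy--Schwarz on each of the $O(\Lambda)$ dyadic intervals gives the bound on $\int g$. Since $h\rho\le1/2$, we have $\|\dot z\|\le2g$ and $|\dot g|\le2\rho g$. Hence $g(\tau)^2\le C\rho\int_\tau^{\tau+1/\rho}g^2=\tO(1/\tau)$.

It follows that $\dist(W,\mathcal S)=o(1)$. The pieces are separated and $W$ is continuous in $\tau$, so the nearest piece does not change. Its value is $\psi_j>0$, which forces $k\ge1$.

On all of $[\tau_0,\tau_1]$ we have $F\ge\psi_j/2$, and so $\|G\|\ge c$. Then \eqref{eq:bounds} gives $g\ge c/\tau$. Integrating, $f(\tau)\ge f(2\tau)+c/\tau\ge c/\tau-\tau_1^{-2}$.
\end{proof}

By \eqref{eq:near}, $k$ singular values are small during a stall. The next lemma bounds all the others from below in terms of the \emph{starting} time of the stall.

\begin{lemma}\label{lem:survive}
On a stalling trajectory, $\sigma_{m-k}(\tau)\ge\tau_0^{-2}$ for all $\tau\in[\tau_0^2,\tau_1/2]$.
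\end{lemma}
\begin{proof}
We work on $[\tau_0,\tau_1/2]$. There $g\ge c/T$, so the $O(\omega)$ terms below are absorbed into the other errors.

\emph{Step 1: a sharp gradient inequality.} For any index set $\mathcal I$, the matrix $(\sqrt{\sigma_i\sigma_{i'}}\,u_i^\top G_\circ v_{i'})_{i,i'\in\mathcal I}$ has rank at most $k$. Its trace is therefore at most $\sqrt k$ times its Frobenius norm in absolute value. By \eqref{eq:bounds} and \eqref{eq:near},
\begin{align}\label{eq:trace}
\Big|\sum_{i\in\mathcal I}\sigma_iu_i^\top G_\circ v_i\Big|\le(\sqrt k+o(1))\,g+\tO(g)\max_{i\in\mathcal I}\sigma_i.
\end{align}
Apply this with $\mathcal I=\{i:\sigma_i\le\sqrt g\}$. Each remaining index contributes $\tO(g^{3/2})$ to the sum in \eqref{eq:split}. Since $\tO(\sqrt g)=o(1)$, we obtain
\begin{align}\label{eq:loj}
f\le(\sqrt k+o(1))\,g.
\end{align}

\emph{Step 2: $k+1$ directions cannot all be compressed.} Put $s=\sigma_{m-k}$ and $\alpha=1/(4K+4)$. Suppose that $s(\tau)\le\tau^{\alpha-1}$ throughout $[\tau_0,\tau_0^2]$, and let $\Psi=\sum_{i=m-k}^m\log\sigma_i$. By \eqref{eq:ode}, \eqref{eq:near}, \eqref{eq:trace}, and \eqref{eq:loj},
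\[
|\dot\Psi|\le(\sqrt k+o(1))\,g\le(k+o(1))\frac{g^2}{f}=-(k+o(1))\frac{\dot f}{f}.
\]
Lemma~\ref{lem:stall} gives $f(\tau_0)/f(\tau_0^2)\le C\Lambda\tau_0$, and \eqref{eq:bounds} gives $\Psi(\tau_0)\ge-(k+1)\log(C\tau_0)$. Therefore
\[
\Psi(\tau_0^2)\ge-(2k+1+o(1))\log\tau_0.
\]
Our supposition instead gives
\[
\Psi(\tau_0^2)\le-2(k+1)(1-\alpha)\log\tau_0\le-(2k+\tfrac32)\log\tau_0,
\]
a contradiction. Hence some $\bar\tau\in[\tau_0,\tau_0^2]$ has $s(\bar\tau)\ge\bar s:=\bar\tau^{\alpha-1}$.

\emph{Step 3: a direction that has separated survives.} By \eqref{eq:ode}, \eqref{eq:near}, and \eqref{eq:split}, $|\dot s|=\tO(g^2+s^2g)$. Consider any interval after $\bar\tau$ on which $s\le\bar s$. By Lemma~\ref{lem:stall}, $s$ changes on it by at most $\tO(1/\bar\tau+\bar s^2)=o(\bar s)$. Thus $s$ never falls from $\bar s$ to $\bar s/2$, and $\bar s/2\ge\tau_0^{-2}$.
\end{proof}

\subsection{Analysis of Escape Through a Spare Direction}\label{ss:escape}

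Put $\gamma=\tau_0^{-5}$ and $\delta=\tau_0^{-6}$, so that $\rho\delta=o(\gamma)$.

\begin{lemma}\label{lem:gap}
On a stalling trajectory, for $\tau\in[\tau_0^{37},\tau_1/2]$, we have $g\le\tau_0^{-18}$. Moreover, the Hessian $H=\nabla^2F(z(\tau))$ has an eigenvalue below $-\gamma$ and no eigenvalue in $[-\gamma,-\gamma/4]$.
\end{lemma}
\begin{proof}
The bound on $g$ follows from Lemma~\ref{lem:stall}. Write $s_0=\tau_0^{-2}$.

\emph{Negative curvature.} The condition $BMb\in\operatorname{range}E_\circ$ imposes $K-k$ linear constraints on $b$. Since $m-k>K-k$, it holds for some unit vector $b$ in the span of $v_1,\dots,v_{m-k}$. This is the step that needs the spare neuron. By Lemma~\ref{lem:survive} and \eqref{eq:near},
\[
\|Mb\|\ge s_0,\qquad \|BMb\|\le C\|E_\circ^\top BMb\|\le C\|G_\circ^\top M\|=\tO(g).
\]
Choose unit vectors $x,y$ with $x^\top Gy=\|G\|\ge c$, and put $a=-s_0\Lambda^{-3}Mb/\|Mb\|$. Let $\zeta$ be the direction in $z$ that changes $W_l$ by
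\[
L_1^{-1}W_{l:1}\,by^\top W_{l-1:1}^{-1}\quad(l\le L_1),\qquad L_1^{-1}W_{L:l+1}^{-1}\,xa^\top W_{L:l}\quad(l>L-L_1),
\]
and fixes the other layers. Lemma~\ref{lem:tube}(i) gives $\|\zeta\|^2\le CL/L_1\le C\Lambda$. The product telescopes:
\[
M(z+\theta\zeta)=(I+\theta xa^\top/L_1)^{L_1}\,M\,(I+\theta by^\top/L_1)^{L_1}.
\]
Its first two derivatives at $\theta=0$ are
\begin{align*}
M^{(1)}&=xa^\top M+Mby^\top,\\
M^{(2)}&=2(a^\top Mb)\,xy^\top+(1-L_1^{-1})\left[(a^\top x)\,xa^\top M+(y^\top b)\,Mby^\top\right].
\end{align*}
By Lemma~\ref{lem:tube}(iii), the bracket has inner product $\tO(g)$ with $G$. Hence
\[
\zeta^\top H\zeta\le C\|BM^{(1)}A\|_F^2+\langle G,M^{(2)}\rangle\le Cs_0^2\Lambda^{-4}-cs_0^2\Lambda^{-3}+\tO(g).
\]
Dividing by $\|\zeta\|^2$ shows that $\lambda_{\min}(H)\le-c\tau_0^{-4}\Lambda^{-4}<-\gamma$.

\emph{Spectral gap.} Suppose that a unit eigenvector $\zeta'$ has its eigenvalue in $[-\gamma,-\gamma/4]$. Put $z'=z(\tau)+\delta\zeta'$, and note that $\gamma\delta^2=\tau_0^{-17}$. Taylor's theorem gives
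\begin{align}\label{eq:taylor}
F(z')-\psi_j\le f+g\delta-\frac{\gamma\delta^2}{8}+\rho\delta^3\le-\frac{\tau_0^{-17}}{10},\qquad g(z')\le g+\gamma\delta+\rho\delta^2\le2\tau_0^{-11}.
\end{align}
Since $\|M(z')-M\|\le\rho\delta=o(s_0)$, we have $\sigma_i(M(z'))\ge\sigma_i/2\ge s_0/2$ for $i\le m-k$. Lemma~\ref{lem:tube}(ii), applied to the top $m-k+1$ singular values, then gives $\sigma_{m-k+1}(M(z'))\le C\sigma_{m-k+1}=\tO(\tau_0^{-18})$. The nearest piece of $\mathcal S$ is unchanged, so \eqref{eq:split} at $z'$ yields
\[
|F(z')-\psi_j|=\tO\left(g(z')^2/s_0+\tau_0^{-18}\right)=\tO(\tau_0^{-18}).
\]
This contradicts \eqref{eq:taylor}.
\end{proof}

\begin{lemma}\label{lem:prob}
For each fixed $(j,\tau_0)$ as in Definition~\ref{def:stall}, the probability of stalling at $(j,\tau_0)$ is at most $L^{-2}$.
\end{lemma}
\begin{proof}
Let $\mathcal B\subset\R^n$ be the closed set of stalling initializations. Put $t_1=\lceil\tau_0^{37}/h\rceil$ and $t_2=\lfloor\tau_1/(2h)\rfloor$.

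\emph{Step 1: an unstable cone.} Let $z_0,z_0'\in\mathcal B$, $w_t=z_t'-z_t$, and $H_t=\nabla^2F(z_t)$. For $t_1\le t\le t_2$, let $\Pi_t$ project onto the eigenvectors of $H_t$ with eigenvalues below $-\gamma$. By Lemma~\ref{lem:gap} and (B5),
\[
\|\Pi_{t+1}-\Pi_t\|\le C\rho h\tau_0^{-18}/\gamma=o(h\gamma).
\]
Suppose that, at some such time $t$,
\begin{align}\label{eq:cone}
\|w_t\|\le\delta,\qquad \|(I-\Pi_t)w_t\|\le\|\Pi_tw_t\|.
\end{align}
Then $\nabla F(z_t')-\nabla F(z_t)=H_tw_t+o(\gamma)\|w_t\|$. Both gradients have norm at most $\tau_0^{-18}$, and $\|H_tw_t\|\ge\gamma\|w_t\|/\sqrt2$. Hence $\|w_t\|\le C\tau_0^{-13}$, and so $\|w_{t+1}\|\le\delta$. Since $h\|H_t\|\le1$, we also have
\begin{align*}
\|\Pi_{t+1}w_{t+1}\|&\ge(1+h\gamma-o(h\gamma))\|\Pi_tw_t\|,\\
\|(I-\Pi_{t+1})w_{t+1}\|&\le(1+h\gamma/4+o(h\gamma))\|\Pi_tw_t\|.
\end{align*}
Thus \eqref{eq:cone} persists until $t_2$, while $\|\Pi_tw_t\|$ grows geometrically. Consequently,
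\begin{align}\label{eq:thin}
\text{\eqref{eq:cone} at time }t_1\quad\Longrightarrow\quad\|w_{t_1}\|\le e^{-\gamma\tau_1/4}=\exp(-\tau_0^{40}/4).
\end{align}

\emph{Step 2: return to the initialization.} Let $Q=\exp(\tau_0^{38})$. It exceeds $(1+h\rho)^{t_1}$, $(1-h\rho)^{-t_1}$, and every fixed power of $L$. Partition $\R^n$ into cubes of side $Q^{-6}$, whose diameter is at most $Q^{-5}$.

In a cube that meets $\mathcal B$, fix $z_0^*\in\mathcal B$, and mark quantities along its trajectory with a star. Let
\[
\mathcal J=(I-hH^*_{t_1-1})\cdots(I-hH^*_0),
\]
so that $\|\mathcal J^{\pm1}\|\le Q$. By induction and Lemma~\ref{lem:tube}(i), every trajectory from this cube stays within $Q^{-4}$ of $z_t^*$ for $t\le t_1$. For $z_0,z_0'\in\mathcal B$ in the cube, we have $w_{t+1}=(I-h\bar H_t)w_t$, where $\bar H_t$ is the average Hessian on the segment $[z_t,z_t']$. Since $\|\bar H_t\|\le\rho$ and $\|\bar H_t-H_t^*\|\le\rho Q^{-4}$,
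\[
\|w_{t_1}-\mathcal Jw_0\|\le t_1h\rho\,Q^{-3}\|w_0\|\le Q^{-1}\|\mathcal Jw_0\|.
\]
Moreover, $\|\Pi_{t_1}-\Pi^*_{t_1}\|=o(1)$ by (B5).

By Lemma~\ref{lem:gap}, the range of $\Pi^*_{t_1}$ contains a unit vector $w^*$. If $w_0$ is parallel to $\mathcal J^{-1}w^*$, the preceding estimates give \eqref{eq:cone} at time $t_1$. Then \eqref{eq:thin} gives $\|w_0\|\le2Q\|w_{t_1}\|\le Q^{-8}$.

So every line parallel to $\mathcal J^{-1}w^*$ meets $\mathcal B$, inside the cube, in a set of diameter at most $Q^{-8}$. Any projection of the cube onto a hyperplane has volume at most $\sqrt n\,Q^{-6(n-1)}$. By Fubini's theorem, $\mathcal B$ fills at most a fraction $\sqrt n\,Q^{-2}$ of the cube.

The cube contains a good point, so the gradient of the logarithm of the Gaussian density of $z_0$ is at most $L^C$ on it. The density therefore varies by a factor of at most $2$ on the cube. Summing over cubes gives $\mathbb P(\mathcal B)\le2\sqrt n\,Q^{-2}\le L^{-2}$.
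\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ss:thm}

Set $T_J=\log L$ and $T_{j-1}=T_j^{100}$. Since $J<2^K$, we have $T_0\le T^{1/100}$. By \eqref{eq:good} and Lemma~\ref{lem:prob}, with probability at least $1-L^{-c}$ the initialization is good and the trajectory stalls at none of $(j,T_j)$, $1\le j\le J$. We work on this event.

\emph{Passing the saddles.} We show by downward induction on $j$ that
\begin{align}\label{eq:induct}
F(z(\tau))\le\psi_j+2C_1\Lambda/\tau\qquad\text{for all }\tau\in[T_j,T].
\end{align}
For $j=J$, compare \eqref{eq:descent} with the solution $C_1\Lambda/\tau$ of $\dot y=-y^2/(C_1\Lambda)$.

Suppose that \eqref{eq:induct} holds for some $j\ge1$. Since the trajectory does not stall, $F<\psi_j-T_j^{-90}$ at some time before or at $T_j^{45}$. From then on, while $F$ is above the midpoint of $[\psi_{j-1},\psi_j]$, \eqref{eq:descent} shows that $(\psi_j-F)^{-1}$ decreases at rate at least $1/(C_1\Lambda)$. So $F$ is at or below the midpoint by the time
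\[
\tau'=T_j^{45}+C_1\Lambda T_j^{90}\le T_{j-1}/2,
\]
and it remains there by \eqref{eq:descent}. The same comparison now gives $F(z(\tau))-\psi_{j-1}\le C_1\Lambda/(\tau-\tau')$. This proves \eqref{eq:induct} for $j-1$.

\emph{Linear convergence.} Let $t_0=\lceil T_0/h\rceil$. By \eqref{eq:induct}, $F(z_{t_0})\le2C_1\Lambda/\log L$. Consider a point of the unit ball around $z_{t_0}$ with $F\le F(z_{t_0})$. There $\sigma_K(W)\ge\sigma_K(\Phi)/2$, so Lemma~\ref{lem:tube}(iii) gives
\[
g^2\ge c\|W^\top E\|_F^2/\Lambda\ge cF/\Lambda.
\]
As long as $\|z_t-z_{t_0}\|\le1/2$, the next iterate lies in the ball, because $h\rho\le1/2$. Therefore
\[
F(z_{t+1})\le F(z_t)-\tfrac h2g(z_t)^2\le(1-ch/\Lambda)F(z_t),
\]
and
\[
\|z_{t+1}-z_t\|=hg(z_t)\le C\sqrt\Lambda\left(\sqrt{F(z_t)}-\sqrt{F(z_{t+1})}\right).
\]
The total distance traveled is at most $C\sqrt{\Lambda F(z_{t_0})}=o(1)$. Hence these estimates hold for all $t\ge t_0$, including times beyond $T$. Since $\Lambda=p\log\log L$, this proves (i).

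For (ii), Lemma~\ref{lem:tube}(i) gives $\|\Gamma_l\|_F\le C\Lambda^2\sqrt F$ at every iterate. Summing the updates $h\Gamma_l/L$ before and after $t_0$ bounds the displacement by $C\Lambda^2(T_0+\Lambda)/L\le T/L$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{ss:prop}

(i) The bound \eqref{eq:good} and Lemma~\ref{lem:law} use neither \eqref{eq:width} nor the value of $p$. So $W=M$ stays invertible on $[0,T]$, and its determinant keeps the sign opposite to $\det\Phi$. The segment from $WS_2$ to $\Phi S_2$ therefore contains a singular matrix. Hence $\|(W-\Phi)S_2\|_F\ge\sigma_d(\Phi S_2)=\sigma_d(\Phi X)$.

(ii) By induction, every padded layer equals $\operatorname{diag}(w_tI_d,I_{m-d})$, where $w_0=1$ and $w_{t+1}=w_t-\eta w_t^{L-1}(w_t^L+1)\in(0,1]$. The excess loss is $\frac d2(1+w_t^L)^2\ge d/2$. \qed

\section{Auxiliary Results}\label{app:aux}

We use the following standard facts; see \cite{bhatia,stewart,kato}.
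\begin{itemize}
\item[(B1)] If $S\in\R^{m\times m}$ is symmetric and $R$ has real eigenvalues, their ordered eigenvalues differ by at most $(2m-1)\|R-S\|$.
\item[(B2)] If $\varphi$ is $\lambda$-Lipschitz on an interval containing the spectra of the symmetric matrices $S,S'$, then $\|\varphi(S)-\varphi(S')\|_F\le\lambda\|S-S'\|_F$. If $S\succ0$, then in an eigenbasis of $S$ the derivative of $\log$ at $S$ divides entry $(i,j)$ by the logarithmic mean of the $i$-th and $j$-th eigenvalues.
\item[(B3)] An invertible, piecewise polynomial matrix $M(\tau)$ on a compact interval has a piecewise analytic SVD, and $\dot\sigma_i=u_i^\top\dot Mv_i$ on each piece.
\item[(B4)] For each $j$, the product of the $j$ largest singular values is submultiplicative.
\item[(B5)] If the symmetric matrices $H,H'$ have no eigenvalues in $[a,b]$, where $a<b$, then their spectral projectors for $(-\infty,a)$ differ in norm by at most $2\|H-H'\|/(b-a)$.
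\end{itemize}

\end{document}
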